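# About tests of the simplifying assumption with partially known margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much must be known about the conditional margins in order to test the simplifying assumption. The covariate is atomless, conditional densities exist, and the level must hold with no smoothness condition on the unknown margins. For any set of known margins, we characterize the alternatives against which no test has power above its level. One test detects all the others, with exponentially small type II error. We then study two variables with one known margin. A varying Gaussian copula is detectable if and only if its correlation changes sign. A Student copula with fixed degrees of freedom $\nu$ and varying correlation is always detectable. For alternatives that are constant on finitely many given "boxes", with correlations bounded away from $\pm1$, the minimax separation rate is $n^{-(\nu+1)/(\nu^2+4\nu+2)}$ for Student copulas and $(\log n)^{-1/2}$ for Gaussian sign changes.

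**MSC:** 62G10, 62H05, 62C20.

## 1 Introduction

A covariate can act on a random vector through its margins or through its dependence structure, and one often wants to separate the two effects. Let $\mathbf X=(\mathbf X_I,\mathbf X_J)$, where $I=\{1,\dots,p\}$ indexes the variables of interest and $J=\{p+1,\dots,d\}$ the covariates. When the conditional margins $F_{k|J}$ are continuous, the conditional copula $C_z$ is defined by
$$\mathbb P(\mathbf X_I\le \mathbf x_I\mid \mathbf X_J=z)=C_z\big(F_{1|J}(x_1|z),\dots,F_{p|J}(x_p|z)\big).$$

*Simplifying assumption* $(\mathcal H_0)$: the copula $C_z$ is the same for almost every $z$.

Acar et al. (2013) test $\mathcal H_0$ when all conditional margins are known. Derumigny and Fermanian (2017), hereafter DF, find this too restrictive. They propose many tests with estimated margins and leave their validity largely open. Other tests are due to Gijbels et al. (2017) and Kurz and Spanhel (2022).

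DF also condition on "boxes", that is, events $(\mathbf X_J\in A)$ of positive probability. They show that the copula given a box may depend on the box under $\mathcal H_0$. This cannot happen if *every* $X_k$, $k\in I$, is independent of $\mathbf X_J$, which can be arranged when all margins are known. We study what remains when only some of them are.

**Example 1.** Let $(\varepsilon_1,\varepsilon_2)$ be bivariate normal with standard margins and correlation $\rho_0$, independent of $X_3$. Set $X_1=\varepsilon_1$ and $X_2=\mu(X_3)+\sigma(X_3)\varepsilon_2$, with $0<\sigma\le1$. Then $\mathcal H_0$ holds. If $\mu$ oscillates fast enough to resemble independent $\mathcal N(0,1-\sigma^2)$ noise, the data resemble a model with conditional correlation $\rho_0\sigma(x_3)$. So one unknown margin can imitate a varying copula. The question is which variations can be imitated when the null copula is arbitrary.

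The closest earlier results concern two other situations.

- With unconstrained margins, Mroz et al. (2021) prove that simplified trivariate copulas are dense in the uniform distance.
- For conditional independence, Shah and Peters (2020) prove that no valid test has nontrivial power; see Sutherland (2026) for pointwise asymptotic level. One known conditional margin removes this obstruction (Candès et al., 2018).

For $\mathcal H_0$, one known margin removes only part of the obstruction. To our knowledge, this intermediate case has not been studied.

The paper has three aims. The first is to characterize the undetectable alternatives, for any $p$ and any set of known margins (Theorem 2). The second is to decide detectability in the usual bivariate models with one known margin (Theorems 4 and 7). The third is to find the optimal rates against Student and Gaussian alternatives that are constant on boxes (Theorems 8 and 9). For the Student copula with four degrees of freedom used by DF, losing one margin changes the rate from $n^{-1/2}$ to $n^{-5/34}$.

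Several ideas are borrowed. Hiding a latent variable in the fine structure of the covariate follows Shah and Peters (2020) and Neykov et al. (2021). Levi and Craiu (2018) noticed that an omitted covariate can make a conditional copula vary. Minimum distance tests go back to Hoeffding and Wolfowitz (1958). We use a monotone version of the garblings of Blackwell (1953); see Siburg and Strothmann (2021) for monotone kernels in copula theory.

Section 2 gives the characterization. Section 3 introduces a box test and states the rates. Section 4 revisits the simulation design of DF. Notations are listed in Appendix A, and the longer proofs are in Appendix B.

## 2 Tests of the simplifying assumption

### 2.1 Undetectable alternatives

Fix an atomless law $P_J$ for $\mathbf X_J$. Let $K\subset I$ index the known margins. For $k\in K$, replace $X_k$ by $F_{k|J}(X_k|\mathbf X_J)$. The model $\mathcal P_K$ then consists of the laws such that:

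- $\mathbf X_J\sim P_J$, and $\mathbf X_I$ has a Lebesgue density given $\mathbf X_J$;
- each $X_k$, $k\in K$, is uniform on $(0,1)$ and independent of $\mathbf X_J$.

Let $\mathcal N_K\subset\mathcal P_K$ be the set of laws satisfying $\mathcal H_0$. A test $\phi_n\in[0,1]$ uses $n$ i.i.d. observations. It has *level* $\alpha$ if $\sup_{P_0\in\mathcal N_K}\mathbb E_{P_0}\phi_n\le\alpha$. We call $P\in\mathcal P_K$ *undetectable* if
$$\mathbb E_P\phi_n\le\sup_{P_0\in\mathcal N_K}\mathbb E_{P_0}\phi_n\quad\text{for every $n$ and every }\phi_n,\tag{1}$$
and *detectable* otherwise.

**Theorem 2.** *For $P\in\mathcal P_K$, the following are equivalent.*

*(i) $P$ is undetectable.*

*(ii) $P$ is a weak limit of elements of $\mathcal N_K$.*

*(iii) $P$ has a representation*
$$X_k=V_k\quad(k\in K),\qquad X_k=Q_k(V_k,W,\mathbf X_J)\quad(k\in I\setminus K).\tag{2}$$
*Here $\mathbf V$, $W$ and $\mathbf X_J$ are independent, the cdf of $\mathbf V$ is a copula, $W$ is uniform, and each $Q_k$ is measurable and nondecreasing in its first argument.*

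*Moreover, for each $\alpha\in(0,1)$, there is one sequence of level-$\alpha$ tests whose type II error decreases exponentially at every detectable $P$.*

The proof is in Appendix B.1.

**Remark 3.** If $K=I$, then (2) is $\mathcal H_0$, so every alternative is detectable. If $K=\emptyset$, functions $Q_k$ that ignore $V_k$ generate any law. Then no alternative is detectable, whatever the statistic and the bootstrap scheme.

### 2.2 The case of one known margin

From now on, $p=2$, $K=\{1\}$ and $U=X_1$. A Markov kernel $S$ is *increasing* if $S(\cdot|v)$ is stochastically nondecreasing in $v$. For a real random variable $V$ defined jointly with $U$, set
$$\mathcal G(V)=\big\{u\mapsto\mathbb E[S(\cdot|V)\mid U=u]\ :\ S\text{ increasing}\big\}.$$
We call $V$ a *parent* of these conditional laws.

By quantile transforms, Theorem 2 takes the following form. A law is undetectable if and only if the laws of $X_2$ given $(U=\cdot\,,\mathbf X_J=z)$ have a common parent for almost all $z$, through kernels measurable in $z$. This property depends only on the copulas $C_z$. All kernels below are given by formulas that are measurable in $z$.

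**Theorem 4.** *A law $P\in\mathcal P_{\{1\}}$ is undetectable in each of the following cases.*

*(a) Under every $C_z$, the second variable is stochastically increasing in the first. The same holds with "decreasing".*

*(b) The densities $c_z$ are positive and $C^1$, and $|\partial_u\log c_z(u,v)|\le\log2$.*

*(c) There is a copula density $c_*$, positive and $C^1$ on $[0,1]^2$, such that $\sup_z\|c_z-c_*\|_{C^1}\le\epsilon$. Here $\epsilon>0$ is a constant depending only on $c_*$.*

*In the increasing case of (a), inequality (1) remains true if the null copula must belong to a given family of absolutely continuous copulas having $\min(u,v)$ as a limit point.*

Part (a) follows by taking $U$ or $1-U$ as the parent. The last assertion covers the usual instances of the parametric hypothesis $\mathcal H_0^c$ of DF, and is proved in Appendix B.1. Parts (b) and (c) are proved in Appendix B.3.

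Unlike Example 1, part (b) allows the dependence to change sign. Part (c) shows that a whole neighbourhood of every regular copula is undetectable, and this neighbourhood does not shrink with $n$.

## 3 Tests with "boxes"

### 3.1 The link with the simplifying assumption

Although $\mathcal H_0$ does not force box copulas to be equal, it limits how far apart they can be. For a box $A$ and a Borel set $B\subset(0,1)$ of positive measure, put
$$F(t|B,A)=\mathbb P(X_2\le t\mid U\in B,\ \mathbf X_J\in A).$$
Let $\tau(A)$ be Kendall's tau of $(U,X_2)$ given $\mathbf X_J\in A$. The following bounds are in the spirit of the instrumental inequality of Pearl (1995).

**Proposition 5.** *Suppose that $P$ is undetectable, as is the case under $\mathcal H_0$. Then, for all $A,A',B,B',t,t'$,*
$$F(t|B,A)-F(t|B',A)+F(t'|B',A')-F(t'|B,A')\le1,\tag{3}$$
*and $|\tau(A)-\tau(A')|\le1$. The boxes may also be replaced by any points $z,z'$ outside a fixed $P_J$-null set.*

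*Proof.* Use (2), and write $V=V_2$, $Q=Q_2$. We have $F(t|B,A)=\mathbb E[g(V)\mid U\in B]$, where
$$g(v)=\mathbb P(Q(v,W,\mathbf X_J)\le t\mid\mathbf X_J\in A).$$
Define $\tilde g$ in the same way from $(t',A')$. Both functions are nonincreasing with values in $[0,1]$. Over any interval, their increments lie in $[-1,0]$, so the oscillation of $g-\tilde g$ is at most one. The left side of (3) is a difference of two averages of $g-\tilde g$, which proves (3).

Next, $\tau(A)=\mathbb E[\operatorname{sgn}(U-U')s_A(V,V')]$, where $(U',V')$ is an independent copy of $(U,V)$ and
$$s_A(v,v')=\mathbb E\operatorname{sgn}\{Q(v,W,Z)-Q(v',W',Z')\}.$$
Here $(W,Z)$ and $(W',Z')$ are independent, with the law of $(W,\mathbf X_J)$ given $\mathbf X_J\in A$. The function $s_A$ is antisymmetric, and $0=s_A(v',v')\le s_A(v,v')\le1$ for $v\ge v'$. Hence $|s_A-s_{A'}|\le1$.

Both arguments apply to points, since (2) provides a version of the conditional law given $\mathbf X_J=z$. $\Box$

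Thus an alternative is detectable whenever the essential oscillation of its conditional Kendall's tau exceeds one. This constant cannot be lowered: by Theorem 4(a), a Gaussian model whose tau is uniform on $(0,1)$ is undetectable.

### 3.2 A nonparametric test with "boxes"

Fix a partition into boxes $A_1,\dots,A_m$, with $m\ge2$, and disjoint sets $B,B'$. Let $\hat F(\cdot|B,A_k)$ and $\hat F(\cdot|B',A_k)$ be the empirical cdfs of $X_2$ in these $2m$ cells. Let $N$ be the smallest cell count, and set
$$\hat D=\max_k\sup_t\{\hat F(t|B,A_k)-\hat F(t|B',A_k)\}+\max_k\sup_t\{\hat F(t|B',A_k)-\hat F(t|B,A_k)\}.$$
Denote its population version by $D$. We reject $\mathcal H_0$ when $N\ge1$ and
$$\hat D>1+e_\alpha,\qquad e_\alpha=\sqrt{8\log(4m/\alpha)/N}.\tag{4}$$

**Proposition 6.** *The test (4) has level $\alpha$. For $\beta\in(0,1)$, its power is at least $\mathbb P(D-1>e_\alpha+e_{\beta/2})-\beta/2$.*

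*Proof.* Condition on the cell memberships. By Massart (1990), an empirical cdf of $r$ observations has uniform error above $t$ with probability at most $2e^{-2rt^2}$. A union bound over the cells gives $\mathbb P(|\hat D-D|>e_\alpha)\le\alpha$, and likewise with $\beta/2$. Finally, $D\le1$ under $\mathcal H_0$ by (3). $\Box$

### 3.3 Parametric alternatives

We describe the two elliptical families by a pair $(\xi,Y)$, where $\xi$ is an increasing function of $U$. Given $\mathbf X_J$, the variable $X_2$ is an increasing function of $Y$. For a correlation $\rho\in(-1,1)$, put $b=\rho/\sqrt{1-\rho^2}$.

The Gaussian copula is that of $(\xi,b\xi+\varepsilon)$, with independent standard normal $\xi$ and $\varepsilon$.

For the Student copula with $\nu>0$ degrees of freedom, write
$$\langle x\rangle=\sqrt{1+x^2},\qquad q=\nu+2,\qquad\gamma=1-1/q.$$
Let $\psi\propto\langle\cdot\rangle^{-q}$ be a density, with cdf $\Psi$. Then $\xi$ has a density proportional to $\langle x\rangle^{-\nu-1}$, and $Y$ has conditional cdf and density
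$$F_b(y|x)=\Psi\Big(\frac{y-bx}{\langle x\rangle}\Big),\qquad f_b(y|x)\propto\frac{\langle x\rangle^{q-1}}{\{1+x^2+(y-bx)^2\}^{q/2}}.\tag{5}$$

**Theorem 7.** *Let $P\in\mathcal P_{\{1\}}$.*

*(i) If $C_z$ is Gaussian with correlation $\rho(z)$, then $P$ is detectable if and only if $\rho>0$ and $\rho<0$ both have positive probability.*

*(ii) If $C_z$ is Student with fixed $\nu$ and correlation $\rho(z)$, then $P$ is detectable if and only if $\rho$ is not almost surely constant.*

*Proof.* (i) Without a sign change, apply Theorem 4(a). Otherwise, choose $z,z'$ with parameters $b<0<b'$. Take $B=\{\xi>R\}$, $B'=\{\xi<-R\}$, and thresholds corresponding to $Y=0$. The left side of (3) is at least
$$2\Phi(|b|R)+2\Phi(b'R)-2,\tag{6}$$
which tends to $2$ as $R\to\infty$.

(ii) If $\rho$ is constant, $\mathcal H_0$ holds. Otherwise, choose $z,z'$ with $b<b'$. For $R\ge1$, take $B=\{\xi>R\}$ and $B'=\{|\xi|\le1\}$. Let $t$ and $t'$ correspond to $Y=-y$ and $Y=y$, where $y=R^{1/q}$. Then
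$$F(t|B',z)=O(y^{1-q}),\qquad F(t'|B',z')=1-O(y^{1-q}).$$
Since $\Psi$ is Lipschitz,
$$F(t|B,z)-F(t'|B,z')=\mathbb E\Big[\Psi\Big(\frac{-b\xi}{\langle\xi\rangle}\Big)-\Psi\Big(\frac{-b'\xi}{\langle\xi\rangle}\Big)\,\Big|\,\xi>R\Big]+O(y/R).$$
We have $y^{1-q}=y/R=R^{-\gamma}$, and $\xi/\langle\xi\rangle\ge2^{-1/2}$ on $B$. So the left side of (3) is at least
$$1+c(b'-b)-c'R^{-\gamma},\tag{7}$$
where $c,c'>0$ depend only on $\nu$ and a bound for $|b|,|b'|$. This exceeds one for large $R$. $\Box$

The Student argument uses only rare values of $U$ in $B$, and so it leads to a slow rate. Our main lower bound shows that no test has a better one.

Call $P$ a *box alternative* if $\rho(z)$ and $F_{2|J}(\cdot|z)$ are constant on each $A_k$. This is the design that DF use for their box tests. The null hypothesis remains all of $\mathcal N_{\{1\}}$.

**Theorem 8.** *Fix $\nu>0$, $\bar\rho\in(0,1)$, $\alpha,\beta\in(0,1)$ and the boxes. Set*
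$$r_n=n^{-(\nu+1)/(\nu^2+4\nu+2)}.$$
*There are $c_1,c_2>0$ such that the following holds for all large $n$. Let $P\in\mathcal P_{\{1\}}$ have Student conditional copulas with $\nu$ degrees of freedom and $|\rho|\le\bar\rho$.*

*(i) If $\sup\rho-\inf\rho\le c_1r_n$, every level-$\alpha$ test has power at most $\alpha+\beta$ at $P$.*

*(ii) If $P$ is a box alternative and $\sup\rho-\inf\rho\ge c_2r_n$, the test (4) with $B=\{\xi>r_n^{-1/\gamma}\}$ and $B'=\{|\xi|\le1\}$ has power at least $1-\beta$.*

**Theorem 9.** *Fix $\alpha,\beta\in(0,1)$ and the boxes, and set $s_n=(\log n)^{-1/2}$. There is $c_1>0$ such that the following holds for all large $n$. Let $P\in\mathcal P_{\{1\}}$ have Gaussian conditional copulas.*

*(i) If $\sup|\rho|\le c_1s_n$, every level-$\alpha$ test has power at most $\alpha+1/n$ at $P$.*

*(ii) If $P$ is a box alternative with $\sup\rho\ge s_n$ and $\inf\rho\le-s_n$, the test (4) with $B=\{\xi>1/s_n\}$ and $B'=\{\xi<-1/s_n\}$ has power at least $1-\beta$.*

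Both lower bounds hold at every alternative in the stated range, and not only at a least favourable one. They are proved in Appendices B.4 and B.5.

*Proof of Theorems 8(ii) and 9(ii).* In the Student case, let $R=r_n^{-1/\gamma}$. Since $r_n=n^{-1/(2+\nu/\gamma)}$, the smallest expected cell count is of order $nR^{-\nu}=r_n^{-2}$. By Chebyshev's inequality, $e_\alpha+e_{\beta/2}$ is at most a constant times $r_n$, with probability tending to one. By (7), $D-1\ge(cc_2-c')r_n$. Take $c_2$ large and apply Proposition 6.

In the Gaussian case, $N\to\infty$ in probability, and (6) gives $D\ge4\Phi(1)-2>1.3$. In both cases the law of $N$ does not depend on $P$, so the conclusions are uniform. $\Box$

## 4 Application to the usual families

The simulations of DF involve five copula families. With one known margin, our results read as follows.

| Family | Detectable variations | Rate for box alternatives |
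|---|---|---|
| Student, fixed $\nu$ | all | $n^{-5/34}$ if $\nu=4$ |
| Gaussian | exactly the sign changes | $(\log n)^{-1/2}$ |
| Clayton ($\theta>0$), Gumbel | none | no test has power above its level |
| Frank | none if $\theta$ keeps its sign, or if $\sup\lvert\theta\rvert\le\log2$ | not determined otherwise |

We have used the stochastic monotonicity of the last three families (Joe, 1997). For the Frank copula, differentiation gives $\partial_u\log c_\theta=\theta(2\partial_uC_\theta-1)$, so Theorem 4(b) applies when $|\theta|\le\log 2$.

For comparison, suppose that both margins are known. In either elliptical family, one can compare the probabilities $C_z(1/2,1/2)=1/4+\arcsin\rho(z)/(2\pi)$ across boxes. This gives the rate $n^{-1/2}$.

In the power study of DF, the conditional Kendall's tau is uniform on $(0,1)$. Their Cramér–von Mises tests reject in 98% to 100% of samples of size 500. For the four non-Student families, Theorem 4 provides null laws at which the rejection probability is at least the true power, up to any prescribed error. These laws have the same first conditional margin and a constant copula from the same family. Control of the level must therefore rest on an assumption about the second margin.

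## 5 Conclusion

We have characterized the violations of the simplifying assumption that can be detected when some margins are known and the others are unrestricted. For two variables with one known margin, the answer depends strongly on the copula family. A single box inequality gives rate-optimal tests against Student and Gaussian box alternatives.

The null laws in our lower bounds have a margin that oscillates rapidly in the covariate. The bounds therefore do not contradict results obtained under fixed smoothness conditions. We have not determined the exact detectable region for Frank copulas. Nor have we determined the optimal rates when the null copula is itself required to be Student or Gaussian.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $\bigvee_u^1g$ | total variation of $g$ on $[u,1)$; on $(0,1)$ if $u=0$ |
| $\lVert g\rVert$ | $\sup\lvert g\rvert+\bigvee_0^1g$ |
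| $fS$, $S_0S$ | composition of kernels, the left one being applied first |
| $h^-$, $h^+$ | the density $2h$ restricted below, resp. above, a median of $h$ |
| $[E,y]$ | smallest interval containing the set $E$ and the point $y$ |
| $\varphi$, $\Phi$ | standard normal density and cdf |

The norm $\|\cdot\|$ is submultiplicative and invariant under continuous monotone changes of variable. If $\|g-1\|<1$, then $\|1/g\|\le(1-\|g-1\|)^{-1}$. We also use the following elementary fact, for a probability density $h$:
$$\text{every density bounded by $2h$ lies stochastically between $h^-$ and $h^+$.}\tag{8}$$

## Appendix B. Proofs

### B.1 Proof of Theorem 2

*The test, and (i) ⇒ (ii).* By Kiefer (1961), there is $c_d\ge1$ such that the empirical cdf $F_n$ of any law on $\mathbb R^d$ satisfies $\mathbb P(\|F_n-F\|_\infty\ge t)\le c_de^{-nt^2}$. Reject when
$$\inf_{P_0\in\mathcal N_K}\|F_n-F_{P_0}\|_\infty>t_n:=\sqrt{\log(c_d/\alpha)/n}.$$
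The infimum is measurable because $\mathcal N_K$ is separable in total variation. This test has level $\alpha$. If (ii) fails, then $\Delta=\inf_{P_0}\|F_P-F_{P_0}\|_\infty>0$. For large $n$, the type II error is then at most $c_d\exp\{-n(\Delta-t_n)^2\}$, so (i) fails.

*(ii) ⇒ (iii).* After a fixed increasing transformation, assume that $X_k\in(0,1)$ for $k\in I\setminus K$. Let $\mathcal Q$ be the set of nondecreasing left-continuous maps from $(0,1)$ to $[0,1]$, with the $L^1$ distance. It is compact by Helly's theorem. The map $(Q,v)\mapsto Q(v)$ is continuous at every pair such that $Q$ is continuous at $v$.

Let $P_l\in\mathcal N_K$ converge weakly to $P$. Under $P_l$, define
$$V_k^l=F_{k|J}(X_k|\mathbf X_J)\quad(k\in I),\qquad Q_k^l=F^-_{k|J}(\cdot|\mathbf X_J)\in\mathcal Q\quad(k\in I\setminus K).$$
Then $X_k=V^l_k$ for $k\in K$, and $X_k=Q_k^l(V_k^l)$ otherwise. By $\mathcal H_0$, the vector $\mathbf V^l$ is independent of $(\mathbf X_J,\mathbf Q^l)$.

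By tightness, a subsequence converges in law to some $(\mathbf V,\mathbf X_J,\mathbf Q)$. In the limit, $\mathbf V$ has uniform margins and is independent of $(\mathbf X_J,\mathbf Q)$. Hence $V_k$ is almost surely a continuity point of $Q_k$. The continuous mapping theorem represents $P$ by $X_k=V_k$ for $k\in K$ and $X_k=Q_k(V_k)$ otherwise. Since $X_k\in(0,1)$, the monotone map $Q_k$ almost surely takes its values in $(0,1)$. Finally, realize $\mathbf Q$ as a measurable function of $\mathbf X_J$ and an independent uniform $W$.

*(iii) ⇒ (i).* We first regularize (2). Take new independent uniform variables $\zeta_k,W'_k$. Put $V_k^l=(\lfloor lV_k\rfloor+\zeta_k)/l$, so that the cdf of $\mathbf V^l$ is an absolutely continuous copula. For $\sigma>0$, let $P_{l,\sigma}$ be the joint law of $\mathbf X_J$ and
$$V_k^l\quad(k\in K),\qquad Q_k(V_k^l,W,\mathbf X_J)+V_k^l/l+\sigma W'_k\quad(k\in I\setminus K).\tag{9}$$
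We pass from $P_{l,\sigma}$ to $P$ in three steps, and bound the change in total variation.

1. Replace the second expression in (9) by $X_k+\sigma W'_k$. The change is at most
$$\sum_{k\in I\setminus K}\mathbb E\min\big\{1,\ |Q_k(V_k^l,W,\mathbf X_J)+V_k^l/l-X_k|/\sigma\big\}.$$
This vanishes as $l\to\infty$, because $V_k$ is almost surely a continuity point.
2. Replace $V_k^l$ by $V_k$ for $k\in K$. This compares a density with its averages over cells of side $1/l$ in these coordinates. The change vanishes as $l\to\infty$.
3. Remove the terms $\sigma W'_k$. The change vanishes as $\sigma\to0$, by continuity of translations in $L^1$.

It therefore suffices to prove (1) for $P_{l,\sigma}$.

Split the covariate space into $r$ Borel sets of probability $1/r$. Attach to each set an independent copy of $(W,\mathbf W')$, and use that copy in (9) whenever $\mathbf X_J$ falls in the set.

Condition on these copies. Given $\mathbf X_J$, each coordinate of (9) is then a strictly increasing function of $V_k^l$, with a Lipschitz inverse. So the conditional law has a density, and its copula is the cdf of $\mathbf V^l$. The resulting law belongs to $\mathcal N_K$.

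Now average over the copies. A sample of size $n$ can be coupled with a sample from $P_{l,\sigma}$ so that they agree unless two covariates fall in the same set. Thus
$$\mathbb E_{P_{l,\sigma}}\phi_n\le\sup_{P_0\in\mathcal N_K}\mathbb E_{P_0}\phi_n+n^2/r.$$
Let $r\to\infty$. $\Box$

For the last assertion of Theorem 4, we have $\mathbf V=(U,U)$. Take instead $\mathbf V^l=(U,V_2^l)$, independent of $(W,\mathbf W',\mathbf X_J)$, with a copula from the given family that tends to $\min(u,v)$. Then $V_2^l\to U$ in probability. Step 2 is not needed, and the rest of the proof is unchanged.

### B.2 Preliminaries on parents

Let $T=\epsilon_0(1-U)$, where $\epsilon_0$ is an independent symmetric random sign. The first lemma is a version of the Jordan decomposition.

**Lemma 10.** *Let $g(y|u)$ be a conditional density, continuous in $u$. Suppose that $\bigvee_u^1g(y|\cdot)\le g(y|u)$ for all $y,u$. Then $g\in\mathcal G(T)$.*

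*In particular, this holds if $\|g(y|\cdot)-h(y)\|\le h(y)$ for all $y$, where $h$ is a density. In that case the kernel can be chosen with densities bounded by $2h$.*

*Proof.* Let $G$ be the conditional cdf, and set $\Gamma(y,u)=\bigvee_u^1G(y|\cdot)$. For $-\infty\le y<y'\le\infty$,
$$|\Gamma(y',u)-\Gamma(y,u)|\le\int_y^{y'}\bigvee\nolimits_u^1g(t|\cdot)\,dt\le G(y'|u)-G(y|u).$$
Since $\Gamma(\pm\infty,u)=0$, both $G+\Gamma$ and $G-\Gamma$ are cdfs in $y$. Their densities are at most $\|g(y|\cdot)\|$.

As functions of $u$, $G+\Gamma$ is nonincreasing and $G-\Gamma$ is nondecreasing. They have the same limit as $u\to1$. Assign the cdf $(G+\Gamma)(\cdot,u)$ to $T=-(1-u)$, the cdf $(G-\Gamma)(\cdot,u)$ to $T=1-u$, and the limit to $T=0$. This kernel is increasing, and its average given $U=u$ is $G(\cdot|u)$.

In the particular case, $\bigvee_0^1 g\le h-\sup|g-h|\le g$ and $\|g\|\le2h$. $\Box$

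The next lemma builds one parent for a whole set of perturbations of a given conditional density. The set need not consist of stochastically monotone laws.

**Lemma 11.** *Let $f(y|u)>0$ be a conditional density on an interval $\mathcal Y$, continuous in $u$. Let $E_1,\dots,E_M\subset\mathcal Y$ be disjoint, bounded, nonempty open intervals. Let $h_1,\dots,h_M$ be densities on $\mathcal Y$, and let $\eta>0$. Assume that*
$$\Big\|\frac{f(y|\cdot)}{f(y'|\cdot)}-1\Big\|\le\frac1{10}\qquad(y,y'\in E_j,\ j\le M),\tag{10}$$
$$\eta\sum_{j=1}^M\Big\{1+2h_j(y)\int_{[E_j,y]}\Big\|\frac{f(v|\cdot)}{f(y|\cdot)}\Big\|\,dv\Big\}\le\frac1{10}\qquad(y\in\mathcal Y).\tag{11}$$
*Put $\pi_j(u)=\int_{E_j}f(y|u)\,dy$. Then there is $V$ such that $\mathcal G(V)$ contains*
$$f(y|u)+\sum_j\pi_j(u)a_j(y,u)$$
*for all measurable functions $a_j$ that are continuous in $u$ and satisfy $\int a_j(y,u)\,dy=0$ and $\|a_j(y,\cdot)\|\le\eta h_j(y)/2$.*

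*Proof. Step 1: a decomposition of $f$.* Let $N_j^\pm$ have density $h_j^\pm$. Define $S_j(\cdot|v)$ to be:

- the law of $\min(v,N_j^-)$, if $v$ is to the left of $E_j$;
- the law with density $h_j$, if $v\in E_j$;
- the law of $\max(v,N_j^+)$, if $v$ is to the right of $E_j$.

This kernel is increasing. Apart from a possible atom at $v$, it has a density bounded by $2h_j(y)\mathbf 1(v\in[E_j,y])$. By (11), the function
$$r(y,u)=\eta\sum_j\frac{(fS_j)(y|u)}{f(y|u)}$$
is therefore continuous in $u$ and satisfies $\|r(y,\cdot)\|\le1/10$.

Set $\kappa=M\eta\le1/10$ and $S=M^{-1}\sum_jS_j$. Then $f^*=f(1-r)/(1-\kappa)$ is a positive conditional density, and $f=(1-\kappa)f^*+\kappa fS$. Iterating gives
$$f=(1-\kappa)\Big\{f^*+\eta\sum_jf^*S_j+\sum_{l\ge2}\kappa^lf^*S^l\Big\}.\tag{12}$$

*Step 2: the parent.* Fix $y_j\in E_j$. For $y\in E_j$, put $e^0=f(y|\cdot)/f(y_j|\cdot)$ and $e=(1-r(y,\cdot))e^0$. Let $\bar e^0$ and $\bar e$ be their averages over $y\in E_j$. By (10),
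$$\|\bar e^0\|\le1.1,\qquad\|e-1\|\le0.21,\qquad\|\bar e-1\|\le0.21.$$
Writing $\pi_j^*(u)=\int_{E_j}f^*(y|u)\,dy$, we deduce
$$\Big\|\frac{|E_j|f^*(y|\cdot)}{\pi_j^*}-1\Big\|=\Big\|\frac{e-\bar e}{\bar e}\Big\|\le\frac{0.42}{0.79}<1,\qquad\Big\|\frac{\pi_j}{(1-\kappa)\pi_j^*}\Big\|=\Big\|\frac{\bar e^0}{\bar e}\Big\|<2.\tag{13}$$

Draw $Y^*\sim f^*(\cdot|U)$, independently of the sign $\epsilon_0$. If $Y^*$ belongs to no $E_j$, set $V=Y^*$. If $Y^*\in E_j$, let $V$ be the image of $T$ under the increasing affine map from $(-1,1)$ onto $E_j$.

By (13), Lemma 10 applies to the density $f^*\mathbf 1_{E_j}/\pi_j^*$, with $h$ uniform on $E_j$. It gives an increasing kernel from $E_j$ into $E_j$ that generates this density. Let $S_0$ equal these kernels on the intervals $E_j$, and the identity elsewhere. Then $S_0$ is increasing, and it generates $f^*$ from $V$.

*Step 3: the perturbations.* Set $\tilde a_j=a_j\pi_j/\{(1-\kappa)\eta\pi_j^*\}$. By (13), $\|\tilde a_j(y,\cdot)\|\le h_j(y)$. Lemma 10 gives an increasing kernel on $E_j$ that generates $h_j+\tilde a_j$ and has densities at most $2h_j$.

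Let $\tilde S_j$ equal this kernel on $E_j$, and $S_0S_j$ elsewhere. The kernel $S_0$ keeps points outside $E_j$ on the same side of $E_j$. So $\tilde S_j$ is stochastically below $h_j^-$ on the left of $E_j$, and above $h_j^+$ on the right. By (8), $\tilde S_j$ is increasing. From $V$, it generates $f^*S_j+\pi_j^*\tilde a_j$.

Finally, the mixture
$$(1-\kappa)\Big\{S_0+\eta\sum_j\tilde S_j+\sum_{l\ge2}\kappa^lS_0S^l\Big\}$$
is an increasing kernel. By (12), it generates $f+\sum_j\pi_ja_j$. The variable $V$ does not depend on the $a_j$. $\Box$

### B.3 Proof of Theorem 4(b) and (c)

Under (b), $|\partial_sc_z(s,v)|\le(\log2)\,2^{s-u}c_z(u,v)$ for $s\ge u$. Integration gives $\bigvee_u^1c_z(\cdot,v)\le c_z(u,v)$. By Lemma 10, $T$ is a common parent.

For (c), apply Lemma 11 with $f(y|u)=c_*(u,y)$, $\mathcal Y=(0,1)$, $M=1$ and $h_1=1$. By positivity and uniform continuity, (10) holds for a short interval $E_1$. Then (11) holds for small $\eta$. Take $a_1=(c_z-c_*)/\pi_1$. Its integral in $y$ is zero. Since $\|1/\pi_1\|<\infty$, its norm is at most $\eta/2$ when $\epsilon$ is small. $\Box$

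### B.4 Proof of Theorem 8(i)

We use the variable $x$ of (5) in place of $u$. Put $\bar b=\bar\rho/\sqrt{1-\bar\rho^2}$. All constants in this subsection, including those implicit in $\lesssim$ and $\asymp$, depend only on $\nu$ and $\bar\rho$.

By Theorem 7, distinct Student copulas have no common parent. The next lemma shows that nearby ones do have one after a modification far in the tails of $\xi$.

**Lemma 12.** *There are $\delta_0\in(0,1)$ and $c_3>0$ with the following property. For $|b|\le\bar b$ and $0<\delta\le\delta_0$, there are a variable $V$ and a function $\omega:\mathbb R\to[0,1]$, equal to one on $\{\langle x\rangle\le c_3\delta^{-1/\gamma}\}$, such that*
$$\tilde f_s:=f_b+\omega(x)(f_{b+s}-f_b)\in\mathcal G(V)\qquad\text{for all }|s|\le\delta.$$

*Proof.* We apply Lemma 11 to $f=f_b$, with indices $j=(k,\pm)$, $0\le k\le k_0$. The values of $k_0$ and $\eta$ are chosen last. For a given $k$, write $L=2^k$ and $\ell=L^{1/q}$.

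*Step 1: the intervals.* Let $p_y(x)=1+x^2+(y-bx)^2\asymp1+x^2+y^2$. The ratio $f(v|x)/f(y|x)$ equals $(p_y/p_v)^{q/2}$. A ratio of positive quadratics is monotone on each of at most three intervals. Hence, for any constant $\lambda$,
$$\|f(v|\cdot)/f(y|\cdot)-\lambda\|\le7\sup_x|f(v|x)/f(y|x)-\lambda|.$$
Taking $\lambda=0$ gives
$$\|f(v|\cdot)/f(y|\cdot)\|\lesssim\max(1,\langle y\rangle/\langle v\rangle)^q.\tag{14}$$
Also, $|\partial_y\log p_y|\le2p_y^{-1/2}\lesssim1/\langle y\rangle$. Taking $\lambda=1$, we see that (10) holds for
$$E_{k,\pm}=\pm(L,(1+\theta)L),$$
where $\theta\in(0,1)$ is a small constant, now fixed.

*Step 2: the densities.* Let $h_{k,+}$ be the density proportional to
$$L^{-1}(1+|y|/L)^{-q}\,\mathbf 1(y\ge-\ell)+\ell^{-1}\mathbf 1(|y|\le\ell),$$
and let $h_{k,-}(y)=h_{k,+}(-y)$. The displayed function has integral between $2$ and $4$. Since $\ell\le L$,
$$h_{k,+}(y)\lesssim\ell^{-1}(1+|y|/L)^{-q}\,\mathbf 1(y\ge-\ell).\tag{15}$$
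For $y\ge-\ell$, we claim that
$$\int_{[E_{k,+},y]}\max(1,\langle y\rangle/\langle v\rangle)^q\,dv\lesssim L(1+|y|/L)^q.\tag{16}$$
There are three cases.

- If $-\ell\le y\le0$, the integral is at most $3L+\langle\ell\rangle^q\int_{\mathbb R}\langle v\rangle^{-q}dv\lesssim L$.
- If $0\le y\le L$, the integrand is one and the integral is at most $2L$.
- If $y\ge L$, it is at most $2y+\langle y\rangle^q\int_L^\infty v^{-q}dv\lesssim y^qL^{1-q}$.

By (14)–(16) and symmetry, the term of index $(k,\pm)$ in (11) is $\lesssim L/\ell=2^{k\gamma}$. So the left side of (11) is at most $c_4\eta2^{k_0\gamma}$, for a constant $c_4$.

*Step 3: the perturbations.* Define
$$\omega_k(x)=(1-|\log_2\langle x\rangle-k|)_+,\qquad\omega=\sum_{k=0}^{k_0}\omega_k.$$
Then $0\le\omega\le1$, and $\omega(x)=1$ when $\langle x\rangle\le2^{k_0}$. Let $\chi_{k,+}(y)$ be zero for $y\le-\ell$, one for $y\ge\ell$, and affine in between. Put $\chi_{k,-}=1-\chi_{k,+}$. With $\Delta=F_{b+s}-F_b$, set
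$$a_{k,\pm}(y,x)=\frac{\omega_k(x)}{\pi_{k,\pm}(x)}\,\partial_y\{\chi_{k,\pm}(y)\Delta(y|x)\},$$
using right derivatives at $y=\pm\ell$. These functions integrate to zero in $y$, and $\sum_j\pi_ja_j=\omega(f_{b+s}-f_b)$.

It remains to bound their norms. On the support of $\omega_k$, we have $L/2\le\langle x\rangle\le2L$. There, (5) gives
$$\pi_{k,\pm}\gtrsim1,\qquad|\partial_x\pi_{k,\pm}|\lesssim1/L,$$
and $\omega_k$ has Lipschitz constant $\lesssim1/L$. Moreover,
$$\Delta(y|x)=-\int_0^s\frac x{\langle x\rangle}\,\psi(\zeta_t)\,dt,\qquad\zeta_t=\frac{y-(b+t)x}{\langle x\rangle}.$$
On the same set, $\langle\zeta_t\rangle\asymp1+|y|/L$ and $|\partial_x\zeta_t|\lesssim\langle\zeta_t\rangle/L$. Since $|\psi^{(i)}|\lesssim\langle\cdot\rangle^{-q-i}$ for $i\le2$, we obtain
$$|\partial_x^i\partial_y^{i'}\Delta|\lesssim\delta L^{-i-i'}(1+|y|/L)^{-q},\qquad i,i'\in\{0,1\}.$$
Hence $|a_{k,\pm}|+L|\partial_xa_{k,\pm}|\lesssim\delta h_{k,\pm}(y)$. The support of $\omega_k$ has length at most $4L$. Therefore $\|a_j(y,\cdot)\|\le c_5\delta h_j(y)$, for a constant $c_5$.

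Choose $\eta=2c_5\delta$, and let $k_0$ be the largest integer such that $c_4\eta2^{k_0\gamma}\le1/10$. For small $\delta$, we have $k_0\ge0$ and $2^{k_0}\asymp\delta^{-1/\gamma}$. All the conditions of Lemma 11 now hold. $\Box$

Let $P$ be as in Theorem 8(i). Its parameters have the form $b+s(z)$, with $|s(z)|\le\delta$ and $\delta\asymp c_1r_n$. Define $\tilde P$ by replacing $f_{b+s(z)}$ with $\tilde f_{s(z)}$, keeping the same increasing map from $Y$ to $X_2$. Then $\tilde P\ll P$, so $\tilde P\in\mathcal P_{\{1\}}$. By Lemma 12, $\tilde P$ is undetectable.

By (5), $|\partial_b\log f_b|\le q/2$. It follows that
$$|\tilde f_s/f_{b+s}-1|\lesssim\delta\,\mathbf 1(\langle x\rangle>c_3\delta^{-1/\gamma}).$$
Consequently,
$$\mathrm{KL}(\tilde P,P)\le\chi^2(\tilde P,P)\lesssim\delta^2\,\mathbb P(\langle\xi\rangle>c_3\delta^{-1/\gamma})\lesssim\delta^{2+\nu/\gamma}.$$
By Pinsker's inequality, every level-$\alpha$ test satisfies
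$$\mathbb E_P\phi_n-\alpha\le\mathbb E_P\phi_n-\mathbb E_{\tilde P}\phi_n\lesssim(n\delta^{2+\nu/\gamma})^{1/2}\lesssim c_1^{1+\nu/(2\gamma)},$$
because $nr_n^{2+\nu/\gamma}=1$. Choose $c_1$ small enough, depending also on $\beta$. $\Box$

### B.5 Proof of Theorem 9(i)

**Lemma 13.** *There are $c_0\in(0,1/4]$ and a variable $V$ such that $\mathcal G(V)$ contains $u\mapsto\mathcal N(\lambda(u),1)$ for every continuous monotone function $\lambda$ with $|\lambda|\le c_0$.*

*Proof.* For $j\ge1$, set $w_j=e^{-j^2}/2$ and $\bar w_j=\sum_{i\ge j}w_i$. Put $w_0=1-2\bar w_1>0$. Draw an integer $H$, independent of $(U,T)$, with $\mathbb P(H=j)=w_{|j|}$. Define
$$V=\begin{cases}(1+T)/2,&H=0,\\ H+U,&H\ne0\text{ even},\\ H+1-U,&H\text{ odd}.\end{cases}$$
Given $\lambda$, choose a parity such that $\lambda(U)$ is a nondecreasing function of $V$ on $(j,j+1)$, for every nonzero $j$ of that parity.

*The tails.* Fix $y_*\ge1$ so large that
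$$\int_{y_*}^\infty2e^{(y/4+2)^2}\varphi(y-1/4)\,dy\le1.\tag{17}$$
For $y>y_*$, let $j=j(y)$ be the integer of the chosen parity in $[y/4,y/4+2)$. Then
$$\bar w_{j+1}/w_j\le e^{-2j}\le e^{-y/2}=\varphi(y+1/4)/\varphi(y-1/4).\tag{18}$$
Set $k(y|v)=0$ for $v\le j$, and $k(y|v)=\varphi(y-1/4)/w_j$ for $v\ge j+1$. For $v\in(j,j+1)$, let $u$ be the value of $U$ encoded by $v$, and set
$$k(y|v)=\frac1{w_j}\Big\{\varphi(y-\lambda(u))-\frac{\bar w_{j+1}}{w_j}\varphi(y-1/4)\Big\}.$$
By (18), $k$ is nonnegative. It is nondecreasing in $v$, and
$$\mathbb E[k(y|V)\mid U=u]=\varphi(y-\lambda(u)).$$
By (17), $\int_{y_*}^\infty k(y|v)\,dy\le1$.

Let $h$ be the standard normal density conditioned on $[-y_*,y_*]$. For $v\ge1$, let $S(\cdot|v)$ have density $k(\cdot|v)$ on $(y_*,\infty)$, and distribute its remaining mass according to $h^+$. These laws increase stochastically with $v$ and lie above $h^+$.

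For $v\le0$, use the mirror construction, with the intervals $(-j,-j+1)$ and with $h^-$. It generates the tail below $-y_*$. Its laws increase with $v$ and lie below $h^-$.

*The centre.* On $\{H=0\}$, it remains to generate the density $g$ defined by
$$w_0g(y|u)=\varphi(y-\lambda)\mathbf 1(|y|\le y_*)-\{\bar w_1-\Phi(\lambda-y_*)\}h^+(y)-\{\bar w_1-\Phi(-\lambda-y_*)\}h^-(y),$$
where $\lambda=\lambda(u)$. The function $g$ integrates to one, and it equals $h$ when $\lambda=0$. Its derivative in $\lambda$ is bounded by $c\,h(y)$, for an absolute constant $c$. Since $\lambda$ is monotone,
$$\|g(y|\cdot)-h(y)\|\le3cc_0h(y)\le h(y)$$
for small $c_0$. Lemma 10 then defines $S$ on $(0,1)$, with densities at most $2h$. By (8), the complete kernel $S$ is increasing. $\Box$

Let $P$ be as in Theorem 9(i), and put $R=2\sqrt{\log n}$. For small $c_1$, we have $|b(z)|R\le c_0$. Define $\tilde P$ by replacing the conditional mean $b(z)\xi$ of $Y$ with $b(z)\max\{-R,\min(\xi,R)\}$. By Lemma 13, $\tilde P$ is undetectable.

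The total variation distance between $P$ and $\tilde P$ is at most $\mathbb P(|\xi|>R)\le e^{-R^2/2}=n^{-2}$. Every level-$\alpha$ test therefore satisfies $\mathbb E_P\phi_n\le\alpha+1/n$. $\Box$
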